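# DISCRIMINATION WITH SMOOTH DENSITIES AND A SMOOTH BOUNDARY

Claude

*Autonomous unpublished manuscript*

Optimal rates in nonparametric discrimination are known under two separate assumptions: smoothness $\beta$ of the densities, which leads to plug-in rules, and smoothness $\gamma$ of the decision boundary, which leads to empirical risk minimization. We find the minimax rate of the excess risk when both assumptions hold. For margin exponent $\alpha=1$ and $\beta,\gamma\ge1$ it is $n^{-2/(2+1/\beta+(d-1)/\max(\beta,\gamma))}$. If $1<\beta<\gamma$, this is polynomially faster than both classical rates. For general $\alpha$ with $\alpha\beta\le d$ we obtain one formula that contains the two classical exponents and shows exactly when each remains optimal. As a function of $\alpha$, the optimal exponent has plateaus that end at reciprocals of odd integers. The optimal rule compares boundaries in pairs and uses a different bandwidth for each scale of their difference.

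*AMS subject classifications.* Primary 62G05; secondary 62G20, 62H30.

*Key words and phrases.* Discrimination, margin condition, minimax rates, plug-in rules, empirical risk, chaining.

**1. Introduction.** Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from unknown Lebesgue densities $f$ and $g$ on $K=[0,1]^d$, $d\ge2$. A set $G\subset K$ serves as a decision rule: a new observation is assigned to $f$ when it falls in $G$. With equal priors, the error probability $R(G)$ is smallest for $G^*=\{f\ge g\}$. Writing $h=f-g$, we have

$$R(G)-R(G^*)=\frac12\int_{G\triangle G^*}|h(x)|\,dx. \tag{1}$$

Put $N=n\wedge m$ and let $\lambda$ denote Lebesgue measure. The speed at which (1) can tend to zero depends on the exponent $\alpha$ in the margin condition

$$\lambda\{x\in K:|h(x)|\le\eta\}\le c_2\eta^\alpha\qquad\text{for all }\eta>0. \tag{2}$$

It also depends on what is assumed to be smooth, and here there are two theories.

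The first goes back to Marron (1983). It assumes that the densities have smoothness $\beta$, and it thresholds an estimate of $h$. Under (2), such plug-in rules have the rate $N^{-\theta_P}$ given below [Audibert and Tsybakov (2007); see Rigollet and Vert (2009) for level sets]. The second is due to Mammen and Tsybakov (1999). It assumes that the boundary of $G^*$ has smoothness $\gamma$, and it minimizes the empirical risk. If $\rho=(d-1)/\gamma<1$, the optimal rate in that model is $N^{-\theta_E}$. The two exponents are

$$\theta_P=\frac{1+\alpha}{2+d/\beta},\qquad \theta_E=\frac{1+\alpha}{2+\alpha+\alpha\rho}. \tag{3}$$

Mammen and Tsybakov regarded smoothness of the densities as inessential and favored direct estimation of $G^*$. Audibert and Tsybakov showed that plug-in rules can also be fast, and stressed that the two rates belong to different models. Later work has mostly stayed within one model or the other. For the boundary model see, for example, Tsybakov (2004), Tsybakov and van de Geer (2005), Scott and Nowak (2006), Han (2021) and Hu, Liu, Shang and Cheng (2022).

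The two assumptions are compatible, however, and the boundary may be much smoother than the densities: multiplying $h$ by a rough positive function does not move it. We therefore ask:

1. What is the optimal rate when both assumptions hold?
2. When does one of them add nothing to the other?

The answer is not the better of the two rates in (3). In the regular case $\alpha=1$, with $1<\beta<\gamma$, the optimal exponent is

$$\frac{2}{2+1/\beta+(d-1)/\gamma}.$$

Smoothness of the densities acts across the boundary, and smoothness of the boundary acts along it. We determine the exponent for all $\alpha$ with $\alpha\beta\le d$, a restriction that also appears in the lower bound of Audibert and Tsybakov (2007). For $\alpha=1,1/3,1/5,\dots$ we need no such restriction. In particular, for $\rho<1$, smoothness of the densities is of no help if and only if $\alpha\beta\le1$.

A phenomenon absent from (3) also appears. The exponent can be constant on whole intervals of $\alpha$, between intervals on which it increases. The reason is that a smooth function cannot change sign at a zero of even order.

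The closest earlier result is that of Horowitz (1992, 1993). He showed that smoothing the empirical risk improves the estimation of a *linear* boundary, and he found the optimal rate. This corresponds to $\alpha=1$ and $\gamma\to\infty$ above, and we take from him the idea of smoothing the risk. Blaschzyk and Steinwart (2018) obtain upper bounds for histogram rules by combining several conditions on the noise near the boundary. We know of no earlier minimax result for the joint nonparametric model.

Our rule expands each candidate boundary along a chain of nets and estimates the contribution of each link with its own bandwidth. Building a chaining decomposition into a procedure is an idea found in Cesa-Bianchi and Lugosi (1999). Selection by pairwise comparisons follows Birgé (2006) and Baraud, Birgé and Sart (2017). The lower bound uses the method of Assouad (1983).

**2. The results.** We first define the model and the exponent, and then the decision rule.

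Put $D=d-1$ and write $x=(u,t)$ with $u\in[0,1]^D$. Let $\Sigma(\gamma,L)$ be the class of functions on a unit cube that have continuous derivatives of all orders less than $\gamma$, and whose corresponding Taylor remainder between any points $x,y$ is at most $L|y-x|^\gamma$. Set

$$\mathcal B=\{b\in\Sigma(\gamma,L)\text{ on }[0,1]^D:\ \tfrac14\le b\le\tfrac34\},\qquad G_b=\{(u,t)\in K:t\le b(u)\}.$$

Our model is

$$\mathcal F=\{(f,g):\ f,g\le c_1,\ \ h\in\Sigma(\beta,L),\ \ G^*=G_b\text{ for some }b\in\mathcal B,\ \ (2)\text{ holds}\}. \tag{4}$$

Throughout, $\beta>0$, $\gamma\ge1$, $\rho=D/\gamma$ and $\beta_1=\beta\wedge1$. We do not assume $\rho<1$. Since $|h(u,t)|\le C|t-b(u)|^{\beta_1}$, the class is empty for $\alpha>1/\beta_1$. We therefore take $0<\alpha\le1/\beta_1$.

The orders at which a $\beta$-smooth function can cross zero form the set

$$\mathcal V=\{1,3,5,\dots\}\cup[\beta,\infty).$$

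Let $k$ be the largest element of $\mathcal V$ with $k\le1/\alpha$, and let $k'$ be the smallest with $k'\ge1/\alpha$. Put $\nu=(\alpha k'-1)/(k'-k)$ if $k<k'$, and $\nu=\alpha$ otherwise. Then $0<\nu\le\alpha$. Define

$$\mu(\kappa)=\max\{0,\ \nu(\kappa-k),\ \alpha\kappa-1\},\qquad I(\kappa)=2\kappa+\min\Big(1,\frac\kappa\beta\Big)+D\min\Big(\frac1\gamma,\frac\kappa\beta\Big). \tag{5}$$

The three expressions in $\mu$ give the maximum on $\kappa\le k$, on $k\le\kappa\le k'$ and on $\kappa\ge k'$, respectively. Call $\kappa$ *admissible* if $\kappa\ge\beta_1$ and $\mu(\kappa)\le\rho$, and set

$$\theta(\kappa)=\frac{1+\kappa+\mu(\kappa)}{I(\kappa)},\qquad\theta^*=\min\{\theta(\kappa):\kappa\text{ admissible}\}. \tag{6}$$

To interpret (6), suppose that $|h|$ is of order $\delta^\kappa$ at distance $\delta$ from the boundary. The smallest perturbation of $h$ that moves a piece of the boundary by $\delta$ has squared $L_2$-norm of order $\delta^{I(\kappa)}$. The margin condition allows this behavior on a proportion $\delta^{\mu(\kappa)}$ of the boundary. The inequality $\mu(\kappa)\le\rho$ says that this proportion has room for at least one perturbation.

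We now construct the rule. For a dyadic number $r\in\{1,1/2,1/4,\dots\}$, let $\mathcal P_r$ be the space of functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $r$ in $K$. The projection estimate $\hat h_{(r)}\in\mathcal P_r$ is determined by

$$\int\psi\,\hat h_{(r)}=\frac1n\sum_{i=1}^n\psi(X_i)-\frac1m\sum_{i=1}^m\psi(Y_i),\qquad\psi\in\mathcal P_r.$$

For $j\ge0$ put $\delta_j=2^{-j\gamma}$, and let $r_j$ be the smallest dyadic $r$ such that

$$N\,r^{2\beta}\,(r\vee\delta_j)\,(r\vee2^{-j})^D\ge1. \tag{7}$$

Write $a_j=r_j^\beta$ and $\hat h_j=\hat h_{(r_j)}$. Let $J$ be the first $j$ with $\delta_j^{\beta_1}\le a_j$.

A dyadic cube $W\subset[0,1]^D$ of side $2^{-j}$ is said to have *level* $j$. We denote its volume by $|W|$ and the supremum norm on it by $\|\cdot\|_W$. For $j\le i\le J$, fix a maximal subset of $\mathcal B$ that is $\delta_i$-separated in $\|\cdot\|_W$. For $b'\in\mathcal B$, let $\pi_ib'$ be a nearest element of this subset; its dependence on $W$ is suppressed. The local score of $b'$ is

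$$\hat S_W(b')=\int_W\bigg[\int_0^{\pi_jb'(u)}\hat h_j(u,t)\,dt+\sum_{i=j+1}^J\int_{\pi_{i-1}b'(u)}^{\pi_ib'(u)}\hat h_i(u,t)\,dt\bigg]du. \tag{8}$$

Two boundaries $b',b''$ are compared on a partition $\mathcal W(b',b'')$ adapted to their distance. Starting from $[0,1]^D$, split a cube $W$ of level $j$ into its $2^D$ children whenever $j<J$ and $\|b'-b''\|_W\le\delta_{j+1}$. The cubes that remain unsplit form $\mathcal W(b',b'')$. Finally, put

$$T(b',b'')=\sum_{W\in\mathcal W(b',b'')}\{\hat S_W(b'')-\hat S_W(b')\},\qquad\hat b=\arg\min_{b'\in\mathcal B}\ \max_{b''\in\mathcal B}T(b',b''), \tag{9}$$

and $\hat G=G_{\hat b}$. Only finitely many different statistics occur in (9), so the extrema exist and can be chosen measurably. The rule does not depend on $\alpha$, $c_1$ or $c_2$.

We call the parameters *critical* if $\theta(\kappa)=\theta^*$ on a nondegenerate interval of admissible values $\kappa\ge\beta/\gamma$. Comparing the linear pieces of the numerator and denominator in (6) shows that this can happen only if $\rho$ is one of the three numbers

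$$1,\qquad2+1/\beta,\qquad(2+1/\beta)(1-\nu k)/(1+\nu).$$

THEOREM 1. *If the parameters are not critical, there is a constant $C$ such that, for all $N\ge2$,*

$$\sup_{(f,g)\in\mathcal F}\mathbf E_{f,g}\big[R(\hat G)-R(G^*)\big]\le CN^{-\theta^*}. \tag{10}$$

*For critical parameters, (10) holds with an additional factor $(\log N)^C$.*

The next theorem shows that the exponent cannot be improved.

THEOREM 2. *Suppose that $\alpha\beta\le d$, or that the minimum in (6) is attained at some $\kappa\le k$. The latter is always the case if $1/\alpha\in\mathcal V$. Let $c_1\ge2$, and let $c_2$ be large enough in terms of $d,\alpha,\beta,\gamma,L$. Then*

$$\liminf_{N\to\infty}\ N^{\theta^*}\inf_{\tilde G}\sup_{(f,g)\in\mathcal F}\mathbf E_{f,g}\big[R(\tilde G)-R(G^*)\big]>0, \tag{11}$$

*where the infimum is over all decision rules based on the two samples.*

One of the densities is constant in the proof of Theorem 2. The lower bound therefore remains true if $f$ and $g$ are each required to be $\beta$-smooth. In the regular case the two theorems give the following.

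COROLLARY 1. *Let $\alpha=1$ and $\beta\ge1$, with $c_1,c_2$ as in Theorem 2. For all $\gamma\ge1$ and $d\ge2$, the minimax excess risk over $\mathcal F$ is of exact order*

$$N^{-2/(2+1/\beta+(d-1)/(\beta\vee\gamma))}.$$

The next corollary answers the second question of the Introduction and locates the plateaus.

COROLLARY 2. (i) *If $\rho<1$, then $\theta^*\ge\theta_E$, with equality if and only if $\alpha\beta\le1$.*

(ii) *If $\alpha\beta\le d$, then $\theta^*\ge\theta_P$, with equality if and only if $\gamma k'\le\beta$.*

(iii) *Let $l$ be an odd integer with $\beta/\gamma\le l<\beta$. On some interval $\alpha_0\le\alpha\le1/l$ with $\alpha_0<1/l$, Theorem 2 applies and $\theta^*$ does not depend on $\alpha$.*

For example, let $d=3$, $\beta=3$ and $\gamma=4$. Then $\theta_E=2(1+\alpha)/(4+3\alpha)$ and $\theta_P=(1+\alpha)/3$, whereas the minimax exponent is

$$\theta^*=\begin{cases}\theta_E,&0<\alpha\le1/3,\\ 2(1+\alpha)/5,&1/3\le\alpha\le1/2,\\ (15\alpha-3)/(17\alpha-1),&1/2\le\alpha\le13/17,\\ 12/17,&13/17\le\alpha\le1.\end{cases}$$

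It exceeds both classical exponents for every $\alpha>1/3$. Weakening the margin condition from $\alpha=1$ to $\alpha=13/17$ does not change it.

REMARK 1. Suppose that (4) only requires $h(u,\cdot)\in\Sigma(\beta,L)$ for each $u$. For $\beta=1$ this is the assumption behind the class $\mathcal F'_{\rm frag}$ of Mammen and Tsybakov (1999). Both theorems then hold for large $N$ with the last term of $I(\kappa)$ replaced by $\rho$, and with no restriction on $\alpha\beta$. The condition $\kappa\ge\beta/\gamma$ is dropped from the definition of critical parameters.

For the upper bound, project in the variable $t$ only and replace $r\vee2^{-j}$ by $2^{-j}$ in (7). The proof below then applies with $j_*=\infty$. For the lower bound, take $w=\delta^{1/\gamma}$ and $U(u,s)=s\,\mathbf I(|u|_\infty>R_0)$ in the proof of Theorem 2.

REMARK 2. Some questions remain open. For the class (4), we have not proved that Theorem 1 is sharp when $\alpha\beta>d$ and all minimizers in (6) exceed $k$. We have not determined the logarithmic factor at critical parameters. The rule (9) uses $\beta$, $\gamma$ and $L$, and we make no claim that it can be computed efficiently.

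**3. Proofs.** The letters $C,c$ denote positive constants that depend only on the parameters of $\mathcal F$, and $\asymp$ means equality up to such constants. We use the following standard facts about a uniformly bounded subset of $\Sigma(\gamma,L)$ on $[0,1]^D$, for any $\gamma>0$ and $D\ge1$. Its derivatives of orders less than $\gamma$ are uniformly bounded. It is uniformly Hölder of order $\gamma\wedge1$. For $\varepsilon\le1$, it contains at most $\exp(C\varepsilon^{-D/\gamma})$ functions that are $\varepsilon$-separated in supremum norm [Kolmogorov and Tikhomirov (1959)].

PROOF OF THEOREM 1. Fix $(f,g)\in\mathcal F$ with boundary $b$. For $b'\in\mathcal B$ put

$$\ell_W(b')=\int_W\int_{b'(u)}^{b(u)}h(u,t)\,dt\,du\ \ge0,$$

and write $\ell(b')$ when $W=[0,1]^D$. By (1), $\ell(b')$ is twice the excess risk of $G_{b'}$. For $0<\delta\le1/4$ let

$$\Lambda_u(\delta)=\min_\pm\int_0^\delta|h(u,b(u)\pm s)|\,ds.$$

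Our first lemma bounds the part of the boundary near which $h$ is flat. This is where the odd integers enter.

LEMMA 1. *For $0<\delta\le1/4$ and $a>0$,*

$$\lambda\{u:\Lambda_u(\delta)\le a\delta\}\le C\min\{1,\ (a\delta^{-k})^\nu,\ a^\alpha/\delta\}.$$

PROOF. Denote the set by $E$. For $u\in E$, Markov's inequality gives $|h(u,t)|\le2a$ on a set of $t$ of measure at least $\delta/2$. By (2), $\lambda(E)\le Ca^\alpha/\delta$. If $k=k'$, there is nothing more to prove.

Let $k<k'$. Then $k$ is odd and $k'=(k+2)\wedge\beta$. If $a\le\delta^{k'}$, the inequality $\nu\le\alpha$ gives

$$a^\alpha/\delta=(a\delta^{-k'})^\alpha\delta^{\alpha k'-1}\le(a\delta^{-k'})^\nu\delta^{\alpha k'-1}=(a\delta^{-k})^\nu.$$

Suppose now that $a>\delta^{k'}$, and put $s_0=(a\delta^{-k})^{1/(k'-k)}>\delta$. We may assume $s_0\le1/4$, since otherwise $(a\delta^{-k})^\nu\ge c$.

Fix $u\in E$. Let $P(s)=\sum_{l<k'}p_ls^l$ be the Taylor polynomial at zero of $\phi(s)=h(u,b(u)+s)$, so that $|\phi(s)-P(s)|\le C|s|^{k'}$. The integral of $|P|$ over one of $[0,\delta]$ and $[-\delta,0]$ is at most $Ca\delta$. Equivalence of norms on polynomials yields $|p_l|\le Ca\delta^{-l}$.

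Since $\phi(s)\phi(-s)\le0$, for $|s|\le s_0$ we obtain

$$|\phi(s)|\le|\phi(s)-\phi(-s)|\le C\sum_{l\le k,\ l\text{ odd}}a(s_0/\delta)^l+Cs_0^{k'}\le Cs_0^{k'}.$$

By (2), $\lambda(E)s_0\le Cs_0^{\alpha k'}$. Hence $\lambda(E)\le C(a\delta^{-k})^\nu$. □

Let $j_*$ be the largest integer with $N2^{-j_*(2\beta+d)}\ge1$. Put $r_*=2^{-j_*}$ and $a_*=r_*^\beta$. Since $\delta_j\le2^{-j}$, definition (7) shows that $r_j$ is nondecreasing, that $r_j\le r_*$ for all $j$, that $r_j=r_*$ for $j>j_*$, and that $r_{j_*}\asymp r_*$. At $r=r_j$, the left side of (7) is of order 1. Define

$$\tau_j=a_j\delta_j,\qquad\bar\tau_j=\sum_{i=j}^{J\wedge j_*}\tau_i,$$

where an empty sum is zero.

LEMMA 2. *For each cube $W$ of level $j\le J$ there is a random variable $\xi_W\ge1$, with $\mathbf P(\xi_W>z)\le Ce^{-cz}$, such that*

$$\hat S_W(b)-\hat S_W(b')\ge\tfrac12\ell_W(b')-C(\tau_J+\bar\tau_j+\xi_W\tau_j)|W| \tag{12}$$

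*for all $b'\in\mathcal B$ with $\|b'-b\|_W\le\delta_j$. For $j>j_*$, the variable $\xi_W$ depends on $W$ only through its ancestor of level $j_*$.*

PROOF. If every $\hat h_i$ in (8) is replaced by $h$, the left side of (12) becomes $\ell_W(\pi_Jb')-\ell_W(\pi_Jb)$. We first show that

$$\ell_W(\pi_Jb')-\ell_W(\pi_Jb)\ge\tfrac12\ell_W(b')-C\tau_J|W|. \tag{13}$$

The function $h$ vanishes on the graph of $b$ and is Hölder of order $\beta_1$. Also $\delta_J^{1+\beta_1}\le\tau_J$. Hence $\ell_W(\pi_Jb)\le C\tau_J|W|$.

Now fix $u\in W$ and put $t_0=\pi_Jb'(u)$. If $|t_0-b(u)|\le\delta_J$, the integral of $|h(u,\cdot)|$ between $b(u)$ and $b'(u)$ is at most $C\tau_J$. Otherwise, the integral between $b(u)$ and $t_0$ is at least $\delta_J|h(u,t_0)|-C\tau_J$, while that between $t_0$ and $b'(u)$ is at most $\delta_J|h(u,t_0)|+C\tau_J$. Integrating over $u$ gives $\ell_W(b')\le2\ell_W(\pi_Jb')+C\tau_J|W|$, and (13) follows.

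It remains to bound the error due to estimating $h$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal P_r$, and put

$$\mathbb G(\psi)=\frac1n\sum\psi(X_i)-\frac1m\sum\psi(Y_i)-\int\psi h.$$

Then $\int\phi\,(\hat h_{(r)}-\Pi_rh)=\mathbb G(\Pi_r\phi)$. On each dyadic cube $B\subset K$ of side $r$,

$$\sup_B|\Pi_r\phi|\le Cr^{-d}\int_B|\phi|,\qquad\sup_B|\hat h_{(r)}-\Pi_rh|\le Cr^{-d}\sum_l|\mathbb G(e_{B,l})|. \tag{14}$$

Here the $e_{B,l}$ are a fixed orthonormal polynomial basis of the unit cube, transported to $B$ without rescaling their values. The first bound also gives $\|\Pi_rh-h\|_\infty\le Cr^\beta$. By Bernstein's inequality, with probability at least $1-4e^{-y}$,

$$|\mathbb G(\psi)|\le C\sqrt{\|\psi\|_\infty\|\psi\|_1\,y/N}+C\|\psi\|_\infty\,y/N. \tag{15}$$

*The case $j>j_*$.* All estimates in (8) equal $\hat h_{(r_*)}$. The left side of (12) is then a signed integral of this estimate over a region of volume at most $3\delta_j|W|$, lying within vertical distance $2\delta_j\le r_*$ of $b$. Let $W^*$ be the ancestor of $W$ of level $j_*$, and put

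$$\xi_W=1+a_*^{-1}\sup\{|\hat h_{(r_*)}-\Pi_{r_*}h|(u,t):\ u\in W^*,\ |t-b(u)|\le r_*\}.$$

The error is at most $C\xi_W\tau_j|W|$. Since $b$ is Lipschitz, the supremum involves a bounded number of cubes $B$. The tail bound follows from (14), (15) and $(Nr_*^d)^{-1}\le a_*^2\le1$.

*The case $j\le j_*$.* For $j\le i\le J\wedge j_*$ put $M_i=2^{(i-j)D}$ and $v_i=\min(1,\delta_i/r_i)$. By (7),

$$v_i/N\asymp a_i^2\delta_i2^{-iD}. \tag{16}$$

For each such $i$, the left side of (12) contains at most two terms $\int\phi\,\hat h_i$. Here $\phi$ is the signed indicator of the region over $W$ between two net functions that are at most $C\delta_i$ apart. The bias of such a term is at most $C\tau_i|W|$. Its random part is $\mathbb G(\psi)$ with $\psi=\Pi_{r_i}\phi$, and (14) gives

$$\|\psi\|_\infty\le Cv_i,\qquad\|\psi\|_1\le C\delta_i|W|. \tag{17}$$

The net functions that occur are within $2\delta_j$ of $b$ on $W$. Subtract $b$, rescale $W$ to the unit cube and divide by $\delta_j$. The resulting functions form a bounded subset of $\Sigma(\gamma,2L)$. By the entropy bound, at most $\exp(CM_i)$ functions $\psi$ occur at level $i$ as $b'$ varies.

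If $J>j_*$, the remaining terms of $\hat S_W(b')$ add up to the integral of $\hat h_{(r_*)}$ between $\pi_{j_*}b'$ and $\pi_Jb'$. Its bias is at most $C\tau_{j_*}|W|$. The region is covered by at most $CM_{j_*}$ cubes $B$ of side $r_*$ that are determined by $\pi_{j_*}b'$. Its volume in each of them is at most $2\delta_{j_*}r_*^D$. By (14), the random part is bounded by

$$C(\delta_{j_*}/r_*)\sum_{B,l}|\mathbb G(e_{B,l})|.$$

Write this sum as a maximum over choices of signs. As $b'$ varies, we again get at most $\exp(CM_{j_*})$ statistics $\mathbb G(\psi)$, each satisfying (17) with $i=j_*$. We add them to the collection at level $j_*$. The same applies to $\hat S_W(b)$.

Apply (15) with $y=C'M_i+z$, where $z\ge1$ and $C'$ is large. By (16), (17) and a union bound, with probability at least $1-Ce^{-z}$,

$$|\mathbb G(\psi)|\le C\tau_i|W|\big(1+zM_i^{-1/2}\big)$$

for all levels $i$ and all their functions $\psi$. Let $\xi_W$ be the smallest $z\ge1$ for which these inequalities hold.

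By (16), $\tau_i^2/M_i\asymp\delta_iv_i/(N|W|)$. Since $v_i$ is nonincreasing, $\tau_iM_i^{-1/2}\le C\tau_j(\delta_i/\delta_j)^{1/2}$. Summing over $i$ bounds the total error by $C(\bar\tau_j+\xi_W\tau_j)|W|$. Together with (13), this proves (12). □

Every cube of level $j$ in $\mathcal W(b',b)$ satisfies $\|b'-b\|_W\le\delta_j$. Lemma 2 therefore gives $T(b',b)\ge\ell(b')/4-Z$ for all $b'\in\mathcal B$, where

$$Z=C\tau_J+\sup_{b'\in\mathcal B}\sum_{W\in\mathcal W(b',b)}\Big[C(\bar\tau_j+\xi_W\tau_j)|W|-\tfrac14\ell_W(b')\Big]$$

and $j$ denotes the level of $W$. Since $T$ is antisymmetric, $\max_{b''}T(b,b'')\le Z$. By (9), $T(\hat b,b)\le Z$, and so

$$\ell(\hat b)\le8Z. \tag{18}$$

Cubes of level $J$ contribute at most $C\tau_J$ to $\mathbf EZ$. Thus $\mathbf EZ\le C\tau_J+Z_1+\mathbf EZ_2$, where

$$Z_1=\sup_{b'}\sum_W\big[C\bar\tau_j|W|-\tfrac18\ell_W(b')\big]_+,\qquad Z_2=\sup_{b'}\sum_W\big[C\xi_W\tau_j|W|-\tfrac18\ell_W(b')\big]_+,$$

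and the sums run over the cubes of $\mathcal W(b',b)$ of level $j<J$.

Before bounding these terms, we relate the levels to (6). For a constant $q$ to be chosen, put

$$p_j=\min\{1,(a_j\delta_j^{-k})^\nu,a_j^\alpha/\delta_j\},\qquad\tilde p_j=p_j\min(1,2^{jD}p_j)^q.$$

Let $x_j=\log(1/\delta_j)/\log N$, and for $x\ge0$ let $A(x)$ solve

$$2A+\min(x,A/\beta)+D\min(x/\gamma,A/\beta)=1.$$

The function $A$ is continuous, piecewise linear and nonincreasing, and (7) gives $a_j\asymp N^{-A(x_j)}$. With $\kappa=A(x)/x$, the equation becomes $x=1/I(\kappa)$. Thus $\kappa$ decreases from $\infty$ to $\beta_1$ as $x$ increases from $0$ to $x^\circ=1/I(\beta_1)$. Moreover, $x_J=x^\circ+O(1/\log N)$. It follows that

$$\tau_j\tilde p_j\asymp N^{-\Gamma(x_j)},\qquad\Gamma(x)=x\{1+\kappa+\mu(\kappa)+q(\mu(\kappa)-\rho)_+\}. \tag{19}$$

The function $x\mu(\kappa)=\max\{0,\nu(A(x)-kx),\alpha A(x)-x\}$ is piecewise linear and nonincreasing. Hence $\Gamma$ is piecewise linear, and we can fix $q$ so large that $\Gamma$ is strictly decreasing where $\mu(\kappa)>\rho$. Elsewhere on $[0,x^\circ]$, $\Gamma(x)=\theta(\kappa)$. The minimum of $\Gamma$ on $[0,x^\circ]$ is therefore $\theta^*$. Since $\mu(\beta_1)=0$, we also have $\tau_J\le CN^{-\theta^*}$.

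Let $\Delta_j$ be the distance from $x_j$ to the nearest endpoint of a linear piece of $\Gamma$ on $[0,x^\circ]$. Put $\zeta_j=(1+\Delta_j\log N)^2$. Then $\sum_j\zeta_j^{-1}\le C$.

Now let $W\in\mathcal W(b',b)$ have level $j<J$, so that $\delta_{j+1}<\|b'-b\|_W\le\delta_j$. After rescaling $W$ to the unit cube, $(b'-b)/\delta_j$ has a bounded Lipschitz constant. Hence there is a constant $0<c_0\le1/4$ such that

$$\lambda\{u\in W:|b'(u)-b(u)|\ge c_0\delta_j\}\ge2c_0|W|. \tag{20}$$

For $y\ge1$, call a cube $W$ of level at most $i$ *$(i,y)$-flat* if

$$\lambda\{u\in W:\Lambda_u(c_0\delta_i)\le y\tau_i\}\ge c_0|W|.$$

This property is not random and does not involve $b'$. If a cube of level $j\le i$ satisfies (20) and is not $(i,y)$-flat, then

$$\ell_W(b')\ge c_0y\tau_i|W|. \tag{21}$$

By Lemma 1, disjoint $(i,y)$-flat cubes have total volume at most $Cy^\alpha p_i$. If there is at least one such cube, then also $2^{-iD}\le Cy^\alpha p_i$. Hence every family of disjoint $(i,y)$-flat cubes satisfies

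$$\sum|W|\le Cy^{q'}\tilde p_i,\qquad q'=\alpha(1+q). \tag{22}$$

Only levels $j\le j_*$ matter for $Z_1$. For such $j$, let $i(j)$ maximize $\zeta_i\tau_i$ over $j\le i\le J\wedge j_*$. Then $\bar\tau_j\le C\zeta_{i(j)}\tau_{i(j)}$. By (21), a cube contributes to $Z_1$ only if it is $(i(j),C\zeta_{i(j)})$-flat. Grouping the cubes by the value of $i(j)$ and using (22), we get

$$Z_1\le C\sum_{i\le J\wedge j_*}\zeta_i^{1+q'}\tau_i\tilde p_i. \tag{23}$$

A cube of level $j$ contributes to $Z_2$ only if it is $(j,C\xi_W)$-flat. Sum over all cubes of level $j$ and split according to the integer part $l$ of $\xi_W$. By (22), the expected contribution of this level is at most

$$C\tau_j\sum_{l\ge1}le^{-cl}\,l^{q'}\tilde p_j\le C\tau_j\tilde p_j. \tag{24}$$

We sum (23) and (24) separately over each linear piece of $\Gamma$, using (19). On a piece with nonzero slope, the terms $\tau_j\tilde p_j$ decrease geometrically from one endpoint, while the weights grow at most polynomially. Such a piece contributes $O(N^{-\theta^*})$. The same is true of a constant piece with value larger than $\theta^*$, and of the boundedly many levels beyond $x^\circ$. A constant piece with value $\theta^*$ costs an additional power of $\log N$. This proves the second assertion of the theorem.

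Suppose finally that the parameters are not critical, but that such a constant piece exists. It must lie in $\kappa\le\beta/\gamma$, which corresponds to levels $j\ge j_*$. There $I(\kappa)=(2+d/\beta)\kappa$, so $\theta$ can be constant only if $\mu(\kappa)=\alpha\kappa-1$. Consequently $\theta^*=\theta_P$.

The levels $j>j_*$ do not appear in (23), and we bound their contribution to $Z_2$ in another way. By (20), $\tau_j|W|\le Ca_*\int_W|b'-b|$. By Lemma 2, $\xi_W$ has a common value $\xi(u)$ for all cubes of these levels that contain $u$. Their total contribution is thus at most

$$\int_K\big[Ca_*\xi(u)-|h(u,t)|/8\big]_+\,du\,dt.$$

By (2), its expectation is at most

$$Ca_*\int_Ke^{-c|h|/a_*}\le Ca_*^{1+\alpha}\le CN^{-\theta_P}.$$

Together with (18), this proves (10). □

PROOF OF THEOREM 2. The function $I$ is concave with $I(0)=0$. Hence $\theta(\kappa)=(1+\alpha)\kappa/I(\kappa)$ is nondecreasing for $\kappa\ge k'$, and (6) has a minimizer $\kappa\le k'$. In particular, it has a minimizer $\kappa\le k$ when $1/\alpha\in\mathcal V$.

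Fix a minimizer $\kappa\le k'$, choosing $\kappa\le k$ if possible, and write $\mu=\mu(\kappa)$. Put

$$\delta=N^{-1/I(\kappa)},\qquad a=\delta^\kappa,\qquad\sigma=\delta\vee a^{1/\beta},\qquad w=\delta^{1/\gamma}\vee a^{1/\beta}.$$

Then

$$Na^2\sigma w^D=1. \tag{25}$$

Choose $R_0=2^{-i_0}$ with $\delta^{\mu/D}\le R_0<2\delta^{\mu/D}$. We claim that $w\le R_0$. This is clear if $\mu=0$. If $\mu>0$, then $k<\kappa\le k'\le\beta$, $\alpha<1$ and $\alpha\beta\le d$. Convexity of $\mu(\cdot)$ gives $\mu\le\kappa\mu(\beta)/\beta\le D\kappa/\beta$. Since also $\mu\le D/\gamma$, the claim follows.

Place $M=\lfloor R_0/w\rfloor^D$ disjoint cells $u_i+(0,w)^D$ in $[0,R_0]^D$. Let $\varphi\ne0$ be an infinitely differentiable function with compact support in $(0,1)^D$, with $|\varphi|\le1$, that is odd under reflection through the center of this cube. Let $\chi:\mathbb R\to[0,1]$ be even and infinitely differentiable, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $\omega\in\{0,1\}^M$ and a small constant $0<\varepsilon\le1/2$, put

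$$\varphi_\omega(u)=\varepsilon\sum_{i=1}^M\omega_i\,\varphi\big((u-u_i)/w\big).$$

We use the vertical coordinate $s=1/2-t$, and construct functions $h_\omega$ with these properties:

(a) They have integral zero, are uniformly bounded and belong to $\Sigma(\beta,C)$.

(b) $\{h_\omega\ge0\}=G_{b_\omega}$ for some $b_\omega\in\mathcal B$.

(c) $\lambda\{|h_\omega|\le\eta\}\le C\eta^\alpha$ for all $\eta>0$.

(d) Changing $\omega_i$ changes $h_\omega$ by at most $Ca$, on a set of volume at most $C\sigma w^D$.

(e) Over cell $i$ there is a set $A_i$ of volume at least $c\delta w^D$ on which $|h_\omega|\ge ca$, and on which changing $\omega_i$ reverses the sign of $h_\omega$.

The constants here will not depend on $c_1,c_2$. It suffices to check (c) for $\eta\le1/2$.

*Case 1: $\beta\le\kappa\le1/\alpha$.* Here $\mu=0$ and $\sigma=\delta$. Put $H(s)=\operatorname{sign}(s)|s|^\kappa$ and

$$h_\omega=H\big(s+\delta\varphi_\omega(u)\chi(s/\delta)\big).$$

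The integral is zero by symmetry, and $H$ is $\beta$-smooth. The difference $h_\omega-H(s)$ is a sum of bumps with disjoint supports. Each is a fixed compactly supported $\beta$-smooth function, multiplied by $a$ and dilated by at least $a^{1/\beta}$ in every direction. This gives (a) and (d).

For $|s|\le\delta$, the argument of $H$ is $s+\delta\varphi_\omega(u)$. For $|s|>\delta$, it has the sign of $s$ and modulus at least $|s|/2$. Thus $b_\omega=1/2+\delta\varphi_\omega$, which belongs to $\mathcal B$ for small $\varepsilon$ because $\delta\le w^\gamma$. The measure in (c) is at most $C\eta^{1/\kappa}\le C\eta^\alpha$. For (e), take the points $u$ of cell $i$ with $\varphi((u-u_i)/w)\ge c$, and the middle third of the vertical segment between the two possible boundaries.

*Case 2: all other $\kappa$.* Here $\beta>1$ and $1\le\kappa\le\beta$. For $l\in\mathcal V$, put

$$P_l(s)=s(s^2+\delta^2)^{(l-1)/2}.$$

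This function is odd and increasing, and it is convex for $s\ge0$. It is $\beta$-smooth on $[-1,1]$ uniformly in $\delta$. Indeed, for odd $l$ it is a polynomial with bounded coefficients, and for $l\ge\beta$ one uses $|P_l^{(i)}(s)|\le C(|s|+\delta)^{l-i}$.

Let $(k_1,k_2)=(1,k)$ if $\kappa\le k$, and $(k_1,k_2)=(k,k')$ otherwise. Define

$$H=\delta^{\kappa-k_1}P_{k_1}+P_{k_2}.$$

Then $|H(s)|\ge a$ for $|s|\ge\delta$, and

$$|H(s)|\ge\delta^{\mu/\alpha}|s|^{1/\alpha},\qquad|s|\le1. \tag{26}$$

For $\kappa\le k$, (26) follows from $|H(s)|\ge|s|^k$. For $\kappa>k$, take the geometric mean of the lower bounds $\delta^{\kappa-k}|s|^k$ and $|s|^{k'}$, with weights $\nu/\alpha$ and $1-\nu/\alpha$.

When $\mu>0$, the crossing has to be made steeper away from the cells. Let $\vartheta:\mathbb R^D\to[0,1]$ be infinitely differentiable, equal to 1 for $1/2\le|u|_\infty\le1$ and to 0 unless $1/4<|u|_\infty<2$. Put

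$$U(u,s)=\sum_{i=0}^{i_0-2}2^{-i\beta}\,\vartheta(2^iu)\,(2^is)\,\chi(2^is),\qquad h_\omega=H(s)+a\varphi_\omega(u)\chi(s/\sigma)+U(u,s).$$

The sum is empty if $\mu=0$. Its terms are uniformly $\beta$-smooth, and their supports have bounded overlap. The function $U$ is odd in $s$, satisfies $sU\ge0$ and vanishes over $[0,R_0]^D$. Properties (a) and (d) follow as in Case 1.

The function $\tilde H(y)=H(\delta y)/a$ satisfies $\tilde H'\ge1$. Each of its derivatives is bounded on $[-1,1]$ uniformly in $\delta$, because $k_2\ge\kappa$. On every vertical line, $h_\omega$ has exactly one zero, located at

$$t=b_\omega(u)=\tfrac12+\delta\,\tilde H^{-1}(\varphi_\omega(u)).$$

For small $\varepsilon$ this proves (b), and (e) follows as before.

It remains to check (c). Consider a point $u$ in a cell, and let $s_\omega=1/2-b_\omega(u)$. For $|s|\le\sigma$, oddness and convexity give

$$|h_\omega|=|H(s)-H(s_\omega)|\ge H(|s-s_\omega|/2).$$

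At all other points of $K$, $|h_\omega|\ge|H(s)|/2$. By (26), the part of $\{|h_\omega|\le\eta\}$ over $\{|u|_\infty\le2R_0\}$ has volume at most

$$CR_0^D\delta^{-\mu}\eta^\alpha\le C\eta^\alpha.$$

This settles the case $\mu=0$. Suppose $\mu>0$ and $|u|_\infty>2R_0$. For $|s|\le|u|_\infty$ we have $|U|\ge|s|\,|u|_\infty^{\beta-1}$, and for all $s$ we have $|H(s)|\ge|s|^\beta$. Hence $|h_\omega|\ge|s|(|s|\vee|u|_\infty)^{\beta-1}$. The remaining volume is therefore at most

$$2\int_{[0,1]^D}\min\{\eta^{1/\beta},\ \eta|u|_\infty^{1-\beta}\}\,du\le C\{\eta^{d/\beta}+\eta\log(1/\eta)\}\le C\eta^\alpha,$$

since $\alpha\le d/\beta$ and $\alpha<1$. This completes the construction.

If $n\le m$, take $f=1+\varepsilon_0h_\omega$ and $g=1$. Otherwise take $f=1$ and $g=1-\varepsilon_0h_\omega$. For a small constant $\varepsilon_0$, the densities lie in $[1/2,3/2]$. By (a)–(c), the pairs belong to $\mathcal F$ when $c_2$ is large enough.

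Let $\mathbf P_\omega$ be the law of the data. If $\omega$ and $\omega'$ differ only in coordinate $i$, then (d) and (25) bound the Kullback–Leibler divergence $\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega'})$ by a constant. By Lemma 2.6 of Tsybakov (2009),

$$\int\min(d\mathbf P_\omega,d\mathbf P_{\omega'})\ge\tfrac12\exp\{-\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega'})\}\ge c.$$

For $x\in A_i$, deciding whether $x\in G^*$ amounts to testing $\mathbf P_\omega$ against $\mathbf P_{\omega'}$. For any rule $\tilde G$, the probability that $x\in\tilde G\triangle G^*$, averaged over $\omega$, is therefore at least $c$. By (1) and (e), the average excess risk is at least

$$cMa\delta w^D\ge c\,\delta^{1+\kappa+\mu}=cN^{-\theta^*}.\qquad\square$$

PROOF OF COROLLARY 1. Here $k=k'=1$ and $\theta(\kappa)=2\kappa/I(\kappa)$ for $\kappa\ge1$. This function is nondecreasing, and it is strictly increasing for $\kappa\ge\beta/\gamma$. Hence the parameters are not critical and $\theta^*=2/I(1)$. □

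PROOF OF COROLLARY 2. (i) For $\rho<1$,

$$\theta(\kappa)\ge\frac{1+\kappa+(\alpha\kappa-1)_+}{2\kappa+1+\rho}\ge\theta_E.$$

The second inequality is an equality only at $\kappa=1/\alpha$. At that point, the first is an equality if and only if $1/\alpha\ge\beta$. In that case $\mu(1/\alpha)=0$, so the point is admissible.

(ii) We have $1+\kappa+\mu(\kappa)\ge(1+\alpha)\kappa$, with equality exactly when $\kappa\ge k'$. We also have $I(\kappa)\le(2+d/\beta)\kappa$, with equality exactly when $\kappa\le\beta/\gamma$. If $k'\le\beta/\gamma$, then $k'$ is admissible, since

$$\mu(k')\le dk'/\beta-1\le Dk'/\beta\le\rho.$$

(iii) For $\alpha$ slightly smaller than $1/l$ we have $k=l$. On $[k,k']$,

$$\theta(\kappa)=\frac{(1+\nu)\kappa+1-\nu l}{(2+1/\beta)\kappa+\rho}.$$

As $\alpha\uparrow1/l$, we have $\nu\to1/l$, so this function is increasing for all $\alpha$ close enough to $1/l$. The minimum in (6) is then attained on $[1,l]$, where $\mu=0$ and $\theta$ does not involve $\alpha$. The same holds at $\alpha=1/l$. □
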